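# One Bit per Episode Suffices: Minimax Regret for Matérn Kernel MDPs with Preferential Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparisons of trajectories are easier to collect than numerical rewards, but they carry less information. We ask how much regret this costs in episodic MDPs whose reward and transition densities lie in a Matérn RKHS, when each round yields one Bradley–Terry–Luce label. For smoothness $\nu$, state dimension $d_S$, action dimension $d_A$ and obliviously chosen initial states, we prove that the minimax regret over $K$ rounds is $\widetilde\Theta(K^{1-\alpha})$ at every fixed horizon $H\ge2$, where

$$\alpha=\min\Big\{\frac{\nu}{2\nu+d_A},\ \frac{2\nu+d_S}{4\nu+4d_S+2d_A}\Big\}.\tag{1}$$

This is the rate recently found for learners who observe a noisy reward at every step, and it is polynomially below the information-gain benchmark $\sqrt{K\gamma_K}$. For adaptively chosen initial states we obtain a weaker bound, which still improves the previous exponent for every Matérn kernel.

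## 1 Introduction

In reinforcement learning from preferences, the learner never sees a reward. It presents two trajectories and is told which one is better (Christiano et al., 2017). A single bit must then account for $2H$ decisions, and one would like to know whether this slows learning down.

Pavlovic, Vakili and Zhao (2026) gave the first sublinear guarantee for this problem in kernel MDPs. For a Matérn kernel of smoothness $\nu$ in dimension $d=d_S+d_A$, with $\beta_p=1+2\nu/d$, their algorithm PROSTO has regret

$$\widetilde O\Big(K^{1-\frac{(\beta_p-1)^2}{2\beta_p(\beta_p+1)}}\Big).$$

They left order-optimal regret open. They also noted an obstacle: the usual method partitions the domain, and a trajectory label belongs to no single cell.

Hu and Simchi-Levi (2026) have since shown that the minimax regret with per-step rewards is $\widetilde\Theta(K^{1-\alpha})$. Their algorithm regresses observed rewards cell by cell, so it meets the same obstacle.

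### 1.1 Main Results

We show that $K^{1-\alpha}$ is attainable from preferences alone. The table lists exponents of $K$. Its last column is a configuration simulated by Pavlovic et al.

| | Exponent | $\nu=\frac32,\ d_S=2,\ d_A=1$ |
|---|---|---|
| PROSTO | $1-\frac{\nu^2}{(2\nu+d)(\nu+d)}$ | $11/12$ |
| This paper, adaptive initial states | $1-\frac{\alpha\beta_p}{\beta_p+1}$ | $19/24$ |
| Benchmark $\sqrt{K\gamma_K}$ | $1-\frac{\nu}{2\nu+d}$ | $3/4$ |
| **This paper, oblivious initial states** | $1-\alpha$ | $11/16$ |
| Lower bound, fixed initial state | $1-\alpha$ | $11/16$ |

Both upper bounds are sublinear in the link constant $\kappa$, whereas the bound for PROSTO is linear in it. Neither assumes bounded Mercer eigenfunctions. The improvement is statistical: unlike PROSTO, our algorithm is not known to run in polynomial time.

### 1.2 Technical Challenges and Contributions

**(i) Removing the link.** Linearizing the logistic link around a forecast leaves a remainder that is quadratic in the forecast error. We construct a forecaster whose squared remainders sum to $\kappa^2$ times a polylogarithm, for every $\nu>0$. The labels can then be treated as linear observations.

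**(ii) Localizing without splitting the labels.** We regress on whole trajectories and localize in the analysis. Per-step information could be recovered if certain conditional means of future rewards were also observed. These means average over many states and so carry little information. A determinant comparison shows that little is lost by not observing them.

**(iii) Separating the first action.** The initial state has no density, so errors there do not average out. We estimate continuations with a strong global regularizer, and first actions with a regularizer concentrated near the current initial state. A hierarchy of levels keeps each regression design independent of its own label noise.

### 1.3 Related Work

Regret bounds for trajectory preferences are known for linear models and general function classes (Saha et al., 2023; Chen et al., 2022; Wu and Sun, 2024). Kayal et al. (2025) treat kernel bandits with preferences. For kernel MDPs with numerical rewards, see Yang et al. (2020) and Maran et al. (2024).

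The closest works are Pavlovic et al. (2026), whose model we use, and Hu and Simchi-Levi (2026). The exponent (1) is due to the latter. They also exploit bounded state densities, treat the first step separately, and combine local polynomials with value functions induced by an RKHS ball. Our treatment of transitions has the same outline, and our lower bound is the preference analogue of theirs. What is new here is learning the reward at this rate from trajectory labels.

We borrow several other ideas:

- Independent levels come from Auer (2002) and Valko et al. (2013).
- The induction on estimated gaps follows Agarwal et al. (2014).
- Choosing a pair by total score plus width appears in Di et al. (2024).
- Our forecaster is a multiscale form of defensive forecasting (Vovk et al., 2005).
- Polynomially large regularizers were used by Whitehouse et al. (2023).

## 2 Problem Formulation

The state and action spaces are compact sets $\mathcal S\subseteq[0,1]^{d_S}$ and $\mathcal A\subseteq[0,1]^{d_A}$, with $d_S,d_A\ge1$. Let $\mathcal Z=\mathcal S\times\mathcal A$. The horizon is $H$, and policies are deterministic, Markov and nonstationary. We write $V_h^\pi$ and $V_h^\star$ for the value and optimal value functions, and $P_hV(z)=\mathbb E_{x'\sim P_h(\cdot|z)}V(x')$.

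**The RKHS and its local norms.** Let $\mathcal H$ be the RKHS of a Matérn kernel of smoothness $\nu>0$, with norm $\|\cdot\|$ and features satisfying $\|\phi(z)\|=1$. We identify $f\in\mathcal H$ with its minimum-norm extension to $\mathbb R^d$. Its norm is equivalent to the Sobolev norm of order $s=\nu+d/2$ (Kanagawa et al., 2018).

For a dyadic cube $c\subseteq[0,1]^d$, put $\|f\|_c^2=\|f\|_{L^2(c)}^2+|f|_{H^s(c)}^2$, where the last term is the top-order Sobolev–Slobodeckij seminorm. Let $\Pi_c$ be the $L^2(c)$ projection onto polynomials of degree less than $s$. We use four standard facts.

- **(F1)** $\sum_c\|f\|_c^2\le C\|f\|^2$, the sum being over the cubes of any one side length.
- **(F2)** If $c$ has side $u$ and $f\in H^s(c)$, then $\sup_c|f-\Pi_cf|\le Cu^\nu\|f\|_c$ and $\sup_c|f|\le Cu^{-d/2}\|f\|_c$. This is the Bramble–Hilbert lemma (Dupont and Scott, 1980) with Sobolev embedding and scaling.
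- **(F3)** The unit ball of $\mathcal H$ has sup-norm $\epsilon$-nets on $\mathcal Z$ of log-cardinality at most $C\epsilon^{-d/s}$ (Birman and Solomjak, 1967). Note that $d/s<2$.
- **(F4)** $\|\phi(z)-\phi(z')\|\le C|z-z'|^{\min(\nu,1/2)}$.

**Kernel MDP assumption.** For a known $B\ge1$, the reward function $\theta$ belongs to
$$\Theta=\{f\in\mathcal H:\|f\|\le B,\ 0\le f\le1\text{ on }\mathcal Z\}.$$
Each $P_h(\cdot|z)$ has Lebesgue density $x'\mapsto\langle\phi(z),\Psi_h(x')\rangle$, where $\|\Psi_h(x')\|\le B$. Pavlovic et al. normalize $B$ to one.

Let $\mathcal P$ be the class of these transition models. Their densities are at most $B$, and $\|P_hV\|\le B\|V\|_\infty$. Constants $C$ depend only on the kernel, the dimensions and $B$.

**Interaction protocol with preference feedback.** In round $k$ the learner sees $x_1^k$ and runs two policies independently from it. It observes the state-action sequences $(z_h)$ and $(z'_h)$, and a label

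$$y_k\sim\mathrm{Ber}\big(\sigma(\langle\theta,\bar\phi_k\rangle)\big),\qquad \bar\phi_k=\sum_{h=1}^H\big(\phi(z_h)-\phi(z_h')\big),\qquad\sigma(u)=\frac1{1+e^{-u}}.$$

The link constant is $\kappa=\max_{|u|\le H}1/\sigma'(u)=2+2\cosh H$. Initial states are *oblivious* if their sequence, which is arbitrary and unknown, is fixed before play. They are *adaptive* if $x_1^k$ may depend on earlier rounds.

**Objective and regret.** With $\pi_k,\pi_k'$ the policies played in round $k$,
$$\mathfrak R(K)=\sum_{k=1}^K\Big[V_1^\star(x_1^k)-\tfrac12V_1^{\pi_k}(x_1^k)-\tfrac12V_1^{\pi'_k}(x_1^k)\Big].$$

We identify quadratic forms with operators, $A(f)=\langle f,Af\rangle$. For a linear functional $l$, we write $\|l\|_{A^{-1}}^2=\sup_f l(f)^2/A(f)$.

## 3 Algorithm Description

Assume $K\ge\kappa^2$, since otherwise our bounds follow from $\mathfrak R(K)\le HK$. Put

$$\iota=\log(K/\delta),\qquad\beta=C_0\iota^2,\qquad L=16\cdot2^{\nu+d_S/2},$$

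where $C_0$ is a sufficiently large constant. The noise scale is

$$\varsigma^2=\kappa^2\ \ \text{(oblivious states)},\qquad\varsigma^2=\kappa^2(K/\kappa^2)^{1/(\beta_p+1)}\ \ \text{(adaptive states)}.$$

Level $\ell\ge0$ has a resolution, a target accuracy, a regularizer and a sample budget:

$$t_\ell=2^{-\ell},\qquad\eta_\ell=t_\ell^{\nu+d_S/2},\qquad\lambda_\ell=t_\ell^{-d_S},\qquad n_\ell=\varsigma^2\eta_\ell^{-1/\alpha}.$$

Let $\bar\ell$ be the largest index with $\sum_{j\le\bar\ell}n_j\le K$, and set $p_\ell=n_\ell/\sum_{j\le\bar\ell}n_j$.

First actions are restricted to a finite set $\mathcal A_K$ such that every $\phi(x,a)$ is within $1/K$ of some $\phi(x,a')$ with $a'\in\mathcal A_K$. By (F4) we can take $|\mathcal A_K|\le K^C$. An *estimate* is a reward function together with a correction $q:\mathcal A_K\to\mathbb R$ for the first action.

> **Algorithm 1.** For $k=1,\dots,K$:
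> 1. Observe $x_1^k$ and set $(\theta^{-1},q^{-1})=(0,0)$.
> 2. For $\ell=0,\dots,\bar\ell$, use $(\theta^{\ell-1},q^{\ell-1})$ and the data of level $\ell$ to compute a proposed pair of policies by (4) and an estimate $(\theta^\ell,q^\ell)$ by (5).
> 3. Draw $\ell_k\sim(p_\ell)$ independently and run the proposal of level $\ell_k$.
> 4. Give the trajectories and the label to level $\ell_k$ only.

We now describe one level and drop the index $\ell$. Let $I_k=\{i<k:\ell_i=\ell\}$.

**Local penalties.** A dyadic state cube $U$ of side $u\le t$ has weight $\lambda_U=u^{2\nu}/\eta^2$. Every round $k$, whichever level plays it, is assigned to the largest such cube $U_k\ni x_1^k$ that has received fewer than $K/\lambda_{U_k}$ earlier rounds. Define

$$R_U(f)=\lambda_U\sum_{c\text{ above }U}\|f\|_c^2,\qquad R_k=R_{U_k},\qquad R_k(P')=\int_{\mathcal S} R_k(\Psi'_1(x'))\,dx'.$$

Here the cubes above $U$ are its products with the dyadic action cubes of the same side, and $\Psi'$ represents the model $P'$.

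**Linearized labels.** For $0\le j\le J=\lceil\log_2K\rceil$, let $\mathcal N_j\subset\Theta$ be a smallest sup-norm net of radius $2^{-j}/(2H)$. Each pair $(j,f)$ with $f\in\mathcal N_j$ is a gambler with initial wealth $1/((J+1)|\mathcal N_j|)$.

Suppose the level receives round $i$. Against a forecast $u\in[-H,H]$, the gambler stakes $b(u)=\sigma(u^\dagger)-\sigma(u)$, where $u^\dagger$ is the point nearest to $u$ in the interval
$$\big[\langle f,\bar\phi_i\rangle-2^{-j},\ \langle f,\bar\phi_i\rangle+2^{-j}\big].$$
Each stake is continuous in $u$, nonnegative at $-H$ and nonpositive at $H$. We can therefore choose a zero $u_i$ of the wealth-weighted sum of stakes. Each wealth is then multiplied by $1+\frac12b(u_i)(y_i-\sigma(u_i))$. Set

$$\tilde y_i=u_i+\frac{y_i-\sigma(u_i)}{\sigma'(u_i)},\qquad Y_k=(\tilde y_i/\varsigma)_{i\in I_k},\qquad X_kf=(\langle f,\bar\phi_i\rangle/\varsigma)_{i\in I_k}.$$

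We use two regularized design operators,
$$\Lambda_k=\lambda I+X_k^*X_k,\qquad G_k=I+R_k+X_k^*X_k.$$

**Confidence sets.** Let $\Theta_k$ consist of the $f$ with $\|f\|\le B$ such that, for every trajectory-difference feature $\bar\phi$,

$$|\langle X_k\Lambda_k^{-1}\bar\phi,\ Y_k-X_kf\rangle|\le\beta\big(\|\bar\phi\|_{\Lambda_k^{-1}}+\eta\big).\tag{2}$$

Differences of elements of $\Theta_k$ lie in the following symmetric set, whose definition involves no labels:

$$\mathcal E_k=\Big\{e:\ \|e\|\le2B,\ \ |\langle X_k\Lambda_k^{-1}\bar\phi,X_ke\rangle|\le2\beta\big(\|\bar\phi\|_{\Lambda_k^{-1}}+\eta\big)\text{ for all }\bar\phi\Big\}.$$

For the transitions, put $B_Q=(1+3L)B(1+BH)$ and $\mathcal V=\{\max_aQ(\cdot,a):\|Q\|\le B_Q\}$. Consider a step $h<H$ and a dyadic cube $c$ with side in $[\frac12\eta^{1/\nu},t]$. Let $\varphi_c$ be a basis of the polynomials of degree less than $s$, orthonormal under the uniform distribution on $c$, so that $|\varphi_c|\le C$ on $c$.

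Let $\mathcal D_{khc}$ be the level's past step-$h$ transitions $(z,x')$ with $z\in c$, and let $M_{khc}=I+\sum_{\mathcal D_{khc}}\varphi_c(z)\varphi_c(z)^\top$. The set $\mathcal P_k$ consists of the $P'\in\mathcal P$ with

$$\Big\|\sum_{\mathcal D_{khc}}\varphi_c(z)\big(V(x')-P_h'V(z)\big)\Big\|_{M_{khc}^{-1}}\le\beta\qquad\text{for all such }h,c\text{ and all }V\in\mathcal V.\tag{3}$$

An empty $\Theta_k$ or $\mathcal P_k$ is replaced by $\Theta$ or $\mathcal P$.

**The proposal.** A *plan* $v=(P',\pi)$ consists of a model $P'\in\mathcal P_k$ and a policy whose first action $a(v)$ at $x_1^k$ lies in $\mathcal A_K$. Its mean feature and score are

$$\Phi(v)=\mathbb E^{P',\pi}\sum_{h}\phi(z_h),\qquad S(v)=\langle\theta^{\ell-1},\Phi(v)\rangle+q^{\ell-1}(a(v))-\eta R_k(P').$$

Define two nonnegative widths:

$$w_1(v,v')=\mathbf 1\{a(v)=a(v')\}\max_{e\in\mathcal E_k}\langle e,\Phi(v)-\Phi(v')\rangle,$$
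$$w_2(v,v')=\max_{\|g\|\le B}\Big[\langle g,\Phi(v)-\Phi(v')\rangle-\tfrac\eta2G_k(g)\Big].$$

The level maximizes $S(v)+S(v')+L(w_1+w_2)(v,v')$. Precisely, it chooses $(v,v',e,g)$ within $\eta$ of the supremum of

$$F(v,v',e,g)=S(v)+S(v')+L\Big[\langle e+g,\Phi(v)-\Phi(v')\rangle-\tfrac\eta2G_k(g)\Big],\tag{4}$$

subject to $\|g\|\le B$, $e\in\mathcal E_k$, and $e=0$ unless $a(v)=a(v')$.

From step 2 on, we take the two policies to be optimal in their own models for the rewards $\theta^{\ell-1}+L(e+g)$ and $\theta^{\ell-1}-L(e+g)$, respectively. This can only increase $F$. These two policies are the proposal.

**The estimate.** For each $a\in\mathcal A_K$, let $v_a$ maximize $S$ to within $\eta$ among plans with first action $a$. Let $v_\circ$ be the $v_a$ of highest score, and let $g_a$ attain $w_2(v_a,v_\circ)$. The level outputs

$$\theta^\ell\in\Theta_k\ \text{(any element)},\qquad q^\ell(a)=\eta\langle X_kg_a,Y_k\rangle-\langle\theta^\ell,\Phi(v_a)\rangle.\tag{5}$$

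All choices follow fixed measurable rules. The rules for (4) and for the $v_a$ do not consult the level's own labels.

## 4 Performance Guarantees and Technical Challenges

**Theorem 4.1.** *Under the kernel MDP assumption, for every $\nu>0$ and $\delta\in(0,1/2)$, Algorithm 1 satisfies the following with probability at least $1-\delta$.*

*(a) For oblivious initial states,*
$$\mathfrak R(K)\le CH\log^{O(1)}(K/\delta)\ \kappa^{2\alpha}K^{1-\alpha}.$$

*(b) For adaptive initial states, the same bound holds with $\alpha$ replaced by $\alpha'=\alpha\beta_p/(\beta_p+1)$.*

The bound is nontrivial only if $K\ge\kappa^2$. In that case $H\le\log K$, so further powers of $H$ are absorbed by the logarithm.

**Theorem 4.2.** *Let $\mathcal Z=[0,1]^d$ and $H\ge2$, and suppose $\mathcal P$ is nonempty. For every learner there is a kernel MDP with a fixed initial state on which $\mathbb E\,\mathfrak R(K)\ge K^{1-\alpha}/(CH)$.*

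Theorem 4.1 is proved in Appendices A and B, and Theorem 4.2 in Appendix C.

**Comparison of exponents.** We have

$$\frac1\alpha=2+\max\Big\{\frac{d_A}{\nu},\frac{d}{\nu+d_S/2}\Big\}<2+\frac d\nu.$$

Thus $\alpha>\nu/(2\nu+d)$, and part (a) is polynomially below $\sqrt{K\gamma_K}$. It also follows that
$$\alpha'>\frac{\nu}{2\nu+2d}>\frac{\nu^2}{(2\nu+d)(\nu+d)},$$
so part (b) improves on PROSTO for all parameters.

**Why the information-gain rate can be beaten.** Informally, the regularizer $\lambda=t^{-d_S}$ reduces the effective dimension to about $t^{-d}$, but multiplies the squared bias bound by $\lambda$. Now take two policies with the same first action. Their mean features differ by a signed measure spread over $\lambda$ state cells, and its leverage is, on average, $\lambda$ times smaller than that of a sampled trajectory. The two factors cancel. Lemma B.3 proves this saving when only trajectory sums are observed.

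## 5 Conclusion

With oblivious initial states, one preference bit per round gives the same minimax exponent as a noisy reward at every step, for every Matérn kernel. Two questions remain open. We do not know whether this exponent is attainable against adaptive initial states, where our independence argument fails. Nor do we know whether it is attainable in polynomial time, since (4) is a nonconvex problem.

## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Agarwal et al. (2014). Taming the monster: a fast and simple algorithm for contextual bandits. ICML.
- Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. JMLR.
- Birman, Solomjak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Math. USSR-Sbornik.
- Chen et al. (2022). Human-in-the-loop: provably efficient preference-based reinforcement learning with general function approximation. ICML.
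- Christiano et al. (2017). Deep reinforcement learning from human preferences. NeurIPS.
- Di et al. (2024). Variance-aware regret bounds for stochastic contextual dueling bandits. ICLR.
- Dudley (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. J. Funct. Anal.
- Dupont, Scott (1980). Polynomial approximation of functions in Sobolev spaces. Math. Comp.
- Hu, Simchi-Levi (2026). Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045.
- Kanagawa et al. (2018). Gaussian processes and kernel methods: a review on connections and equivalences. arXiv:1807.02582.
- Kayal et al. (2025). Bayesian optimization from human feedback: near-optimal regret bounds. arXiv:2505.23673.
- Maran et al. (2024). Local linearity: the key for no-regret reinforcement learning in continuous MDPs. arXiv:2410.24071.
- Pavlovic, Vakili, Zhao (2026). Learning kernel-based MDPs from episodic preferential feedback. arXiv:2605.23650.
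- Saha, Pacchiano, Lee (2023). Dueling RL: reinforcement learning with trajectory preferences. AISTATS.
- Scarlett, Bogunovic, Cevher (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. COLT.
- Tropp (2011). Freedman's inequality for matrix martingales. Electron. Commun. Probab.
- Vakili, Khezeli, Picheny (2021). On information gain and regret bounds in Gaussian process bandits. AISTATS.
- Valko et al. (2013). Finite-time analysis of kernelised contextual bandits. UAI.
- Vovk, Takemura, Shafer (2005). Defensive forecasting. AISTATS.
- Whitehouse, Wu, Ramdas (2023). On the sublinear regret of GP-UCB. NeurIPS.
- Wu, Sun (2024). Making RL with preference-based feedback efficient via randomization. ICLR.
- Yang et al. (2020). Provably efficient reinforcement learning with kernel and neural function approximations. NeurIPS.

## Appendix A

We first analyze a single level. Lemmas A.2–A.4 validate its confidence sets, and Lemmas A.1 and A.5 bound the cost of penalties and optimistic models. The main proof combines them with the width bound of Appendix B and inducts over levels.

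We assume $K\ge\kappa^2$. Then $H\le\iota$ and $\varsigma^2\le K$, and we always have $\kappa\ge\max\{5,4H\}$. We write $x\lesssim y$ for $x\le C\iota^{O(1)}y$. The abbreviation "w.h.p." means with probability at least $1-\delta/K^2$.

Fix a level. From now on $(\pi_k,\pi'_k)$ denotes its proposal in round $k$, whether or not it is played, and $\mathbb E_k$ averages over a run of this proposal in the true MDP. Put

$$\omega=p/\varsigma^2,\qquad N=\eta^{2-1/\alpha}=\max\{t^{-d},\eta^{-d_A/\nu}\}.$$

The budgets grow geometrically, so $n_\ell\le pK\le Cn_\ell$. Hence

$$\omega\le\frac1{4H^2},\qquad\omega K\asymp\frac N{\eta^2},\qquad t^{2\nu}=\lambda\eta^2,\qquad1\le\lambda\le N\le K,\qquad\eta\ge K^{-1/2}.\tag{6}$$

We use three concentration inequalities, each valid with probability $1-\delta'$ for all partial sums at once. A bar over $Z_i$ denotes its conditional mean given the past.

- **(C1)** For adapted $Z_i\in[0,b]$, each of $\sum Z_i$ and $\sum\bar Z_i$ is at most twice the other plus $2b\log(2/\delta')$. This is the multiplicative Chernoff bound.
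- **(C2)** For adapted $m\times m$ matrices $0\preceq Z_i\preceq I$, we have $\sum\bar Z_i\preceq2\sum Z_i+2\log(m/\delta')I$. Indeed, $\log\mathbb E[e^{-Z_i}\mid\text{past}]\preceq-\bar Z_i/2$. So $\operatorname{tr}\exp\sum(\bar Z_i/2-Z_i)$ is a supermartingale by Lieb's theorem, as in Tropp (2011), and Ville's inequality applies.
- **(C3)** For predictable vectors $\psi_i$ in a separable Hilbert space, conditionally $\rho$-sub-Gaussian $\zeta_i$, and $M=I+\sum\psi_i^{\otimes2}$,
$$\Big\|\sum\zeta_i\psi_i\Big\|_{M^{-1}}^2\le\rho^2\big(\log\det M+2\log(1/\delta')\big)$$
(Abbasi-Yadkori et al., 2011; Whitehouse et al., 2023).

### A.1 Auxiliary lemmas

**Lemma A.1 (local penalties).** *The cubes $U_k$ have side at least $\frac12\eta^{1/\nu}$, and at most $C\lambda$ distinct ones occur. The total number of state-action cubes above them is $\lesssim N$. Moreover, $\sum_kR_k(f)\lesssim K\|f\|^2$ for all $f$, and $\sum_kR_k(P)\lesssim K$.*

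*Proof.* A cube of side $u<t$ is used only after its parent is full. A cube of side at most $\eta^{1/\nu}$ has weight at most one and never refuses a round. This gives the bound on sides, so only $O(\iota)$ sides occur.

At most $(2u)^{2\nu}/\eta^2$ cubes of side $2u$ can be full. Hence at most $Cu^{2\nu}/\eta^2$ cubes of side $u$ are used, and by (6) this also holds for $u=t$. Summing over dyadic $u$ gives $C\lambda$.

Above the used cubes of side $u$ lie at most $Cu^{2\nu-d_A}/\eta^2$ cubes. The function $u^{2\nu-d_A}/\eta^2$ is monotone. It equals $t^{-d}$ at $u=t$ and $\eta^{-d_A/\nu}$ at $u=\eta^{1/\nu}$. So each side contributes at most $CN$ cubes.

Finally, $U$ receives at most $2K/\lambda_U$ rounds. By (F1), each side contributes at most $CK\|f\|^2$ to $\sum_kR_k(f)$. Taking $f=\Psi_1(x')$ and integrating gives the last claim. ∎

**Lemma A.2 (linearization).** *We have $\tilde y_i=\langle\theta,\bar\phi_i\rangle+\zeta_i+r_i$, where the $\zeta_i$ are martingale differences with $|\zeta_i|\le\kappa$, and w.h.p. $\sum_ir_i^2\le C\kappa^2\iota^4$.*

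*Proof.* Put $u_i^\star=\langle\theta,\bar\phi_i\rangle$, $\varepsilon_i=\sigma(u_i^\star)-\sigma(u_i)$ and $\zeta_i=(y_i-\sigma(u_i^\star))/\sigma'(u_i)$. Then

$$r_i=\frac1{\sigma'(u_i)}\int_{u_i}^{u_i^\star}\big(\sigma'(u)-\sigma'(u_i)\big)\,du.$$

Since $\sigma'=\sigma(1-\sigma)$, the integrand is at most $|\varepsilon_i|$ in absolute value. Thus $|r_i|\le\kappa|\varepsilon_i||u_i^\star-u_i|$.

By the choice of $u_i$, total wealth stays equal to one, and every wealth is positive. Fix $j$, and let $b_i$ be the stakes of the gambler $(j,f)$ with $f$ nearest to $\theta$. Its interval contains $u_i^\star$, so $b_i$ lies between $0$ and $\varepsilon_i$. Its wealth never exceeds one. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ therefore gives

$$\sum_i\Big[\tfrac12b_i\varepsilon_i+\tfrac12b_i\big(y_i-\sigma(u_i^\star)\big)-\tfrac14b_i^2\Big]\le\log\big((J+1)|\mathcal N_j|\big).$$

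By Hoeffding's lemma and Ville's inequality, w.h.p. the middle terms sum to at least $-\frac1{32}\sum b_i^2-C\iota$, for every $j$. Using $b_i^2\le b_i\varepsilon_i$ and (F3), we obtain

$$\sum_ib_i\varepsilon_i\le C(H^24^j+\iota).$$

Suppose $|u_i^\star-u_i|\ge4\cdot2^{-j}$. Then $u_i^\dagger$ lies between $u_i$ and $u_i^\star$, and $|u_i^\star-u_i^\dagger|\le2\cdot2^{-j}\le|u_i^\dagger-u_i|$. As $|(\log\sigma')'|\le1$, it follows that $|\sigma(u_i^\star)-\sigma(u_i^\dagger)|\le e^2|b_i|$. Hence $\varepsilon_i^2\le(1+e^2)b_i\varepsilon_i$, and

$$\sum_i\varepsilon_i^2\,\mathbf 1\{|u_i^\star-u_i|\ge4\cdot2^{-j}\}\le C(H^24^j+\iota).$$

Now split $\sum_i\varepsilon_i^2(u_i^\star-u_i)^2$ according to the size of $|u_i^\star-u_i|$:

- The range $[4,2H]$ contributes at most $CH^2(H^2+\iota)$.
- Each range $[4\cdot2^{-j},8\cdot2^{-j})$ with $1\le j\le J$ contributes at most $C(H^2+\iota)$.
- The remaining terms contribute at most $16/K$.

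The total is at most $C\iota^4$. ∎

**Lemma A.3 (reward confidence).** *W.h.p., for all $k$ and all $a\in\mathcal A_K$, the reward $\theta$ satisfies (2), and*

$$\big|\eta\langle X_kg_a,Y_k\rangle-\langle\theta,\Phi(v_a)-\Phi(v_\circ)\rangle\big|\le w_2(v_a,v_\circ)+\eta\big(\beta^2+B^2+R_k(\theta)\big).$$

*Proof.* By (F4), the trajectory-difference features have a net of radius $2H/K^2$ and log-cardinality at most $CH\iota$. We first show that w.h.p.

$$|\langle X_kf,Y_k-X_k\theta\rangle|\le\beta\big(\|f\|^2+|X_kf|^2\big)^{1/2}\tag{7}$$

for every $k$, every $f=g_a$, and every $f=\Lambda_k^{-1}\bar\phi$ with $\bar\phi$ in the net. By Lemma A.2, the remainders $r_i$ contribute at most $C\iota^2|X_kf|$. It remains to treat the $\zeta_i$.

*Oblivious states.* Generate the levels, the transitions and the labels from independent random seeds, with one label seed per round. Condition on the levels $(\ell_i)_{i\le K}$, on all transition seeds, and on the label seeds of rounds with $\ell_i<\ell$.

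A level's proposal uses only the initial states, its own trajectories, and data of lower levels. By induction on the round, all trajectories of levels at most $\ell$ are now determined. So are all the vectors $X_kf$ in (7).

The label seeds of level $\ell$ remain independent. Thus the $\zeta_i/\varsigma$ are still martingale differences bounded by one. Azuma's inequality and a union bound limit their contribution to $C\iota|X_kf|$.

*Adaptive states.* Apply Lemma B.1 with the subspace on which $\Pi_cf=0$ for all cubes of a dyadic side $u$. By (F2),
$$\log\det(I+X_k^*X_k)\le C\iota u^{-d}+CH^2u^{2\nu}K/\varsigma^2.$$
Choose $u^{-d}\asymp(K/\varsigma^2)^{1/\beta_p}=\varsigma^2/\kappa^2$. The bound becomes $C\iota^2\varsigma^2/\kappa^2$. Since $\zeta_i/\varsigma$ is $(\kappa/\varsigma)$-sub-Gaussian, (C3) gives (7) for all $f\in\mathcal H$.

*Consequences.* For $\bar\phi$ in the net, (7) bounds the left side of (2) at $f=\theta$ by $\beta\|\bar\phi\|_{\Lambda_k^{-1}}$. We have $|Y_k-X_k\theta|\le\sqrt K+\beta$, and $X_k\Lambda_k^{-1}$ is a contraction. Leaving the net therefore costs at most $2HK^{-2}(\sqrt K+2\beta)\le\beta\eta$. This proves (2).

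Write $g=g_a$ and $\psi=\Phi(v_a)-\Phi(v_\circ)$. The optimality condition for $g$ is $\psi=\eta G_kg+mg$, where $m\ge0$ and $m=0$ unless $\|g\|=B$. Consequently $w_2(v_a,v_\circ)=\frac\eta2G_k(g)+mB^2$, and

$$\eta\langle X_kg,Y_k\rangle-\langle\theta,\psi\rangle=\eta\langle X_kg,Y_k-X_k\theta\rangle-\eta\langle\theta,(I+R_k)g\rangle-m\langle\theta,g\rangle.$$

By (7) and Cauchy–Schwarz, the absolute value is at most
$$\eta\sqrt{G_k(g)}\Big(\beta+\sqrt{B^2+R_k(\theta)}\Big)+mB^2.$$
The AM–GM inequality completes the proof. ∎

**Lemma A.4 (transition confidence).** *W.h.p. the true model $P$ satisfies (3) for all $k$.*

*Proof.* We use chaining (Dudley, 1967). Let $Z(V)$ be the left side of (3) at $P'=P$, maximized over $k,h,c$. It is a seminorm in $V$, and deterministically $Z(V)\le2\sqrt{2K}\|V\|_\infty$.

There are at most $K^C$ pairs $(h,c)$, and $\log\det M_{khc}\le C\iota$. For a fixed bounded $V$ and $x\ge0$, (C3) therefore gives $Z(V)\le C\|V\|_\infty\sqrt{\iota+x}$, except with probability $e^{-x}\delta/K^3$.

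The map $Q\mapsto\max_aQ$ is a sup-norm contraction. By (F3), $\mathcal V$ has nets of radius $B_Q2^{-j}$ and log-cardinality at most $C2^{jd/s}$. Let $V^{(j)}$ be the approximation of $V$ in the $j$th net, with $V^{(0)}=0$. A union bound over the increments $V^{(j)}-V^{(j-1)}$ gives, w.h.p. and for all $V\in\mathcal V$,

$$Z(V)\le CB_Q\sum_{j=1}^J2^{-j}\sqrt{\iota+2^{jd/s}}+2\sqrt{2K}B_Q2^{-J}\le CH\sqrt\iota\le\beta.$$

The middle inequality uses $d/s<2$. ∎

**Lemma A.5 (cost of optimistic models).** *Outside an event of probability $\delta/K^2$, the following holds whenever the conclusion of Lemma A.4 does. Replacing both models chosen in (4) by $P$ lowers $F$ by at most $\xi_k'\ge0$, where $\sum_k\xi_k'\lesssim K\eta$.*

*Proof.* Consider the first plan $(P',\pi_k)$; the second is symmetric. Put $\theta'=\theta^{\ell-1}+L(e+g)$. The objective depends on $P'$ through $\langle\theta',\Phi(P',\pi_k)\rangle-\eta R_k(P')$.

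For $h\ge2$, let $V_h$ be the value function of $\pi_k$ under $(P',\theta')$. It is an optimal value function and $\|\theta'\|\le(1+3L)B$, so $V_h\in\mathcal V$. With $f_h=(P_h'-P_h)V_{h+1}$, telescoping gives

$$\langle\theta',\Phi(P',\pi_k)-\Phi(P,\pi_k)\rangle=\sum_{h<H}\mathbb E_kf_h(z_h),\qquad\|f_h\|\lesssim1.$$

Let $c$ be the cube containing $z_h$ that lies above $U_k$ if $h=1$, or that has side $t$ if $h\ge2$. Let $u$ be its side, and put $n=|\mathcal D_{khc}|$, $M=M_{khc}$ and $\varrho=\|\varphi_c(z_h)\|_{M^{-1}}$.

Write $\Pi_cf_h=\varphi_c^\top w$, so that $|w|\le\|f_h\|$. Then

$$Mw=w+\sum_{\mathcal D_{khc}}\varphi_c(z)f_h(z)-\sum_{\mathcal D_{khc}}\varphi_c(z)(f_h-\Pi_cf_h)(z).$$

Both models satisfy (3), so the first sum has $M^{-1}$-norm at most $2\beta$. By (F2), the second has $M^{-1}$-norm at most $C\sqrt n\,u^\nu\|f_h\|_c$. Hence

$$|f_h(z_h)|\lesssim\varrho+u^\nu\|f_h\|_c\,(1+\sqrt n\,\varrho).\tag{8}$$

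For $h=1$, the definition of $R_k$ and Jensen's inequality give
$$u^{2\nu}\|f_1\|_c^2\le\eta^2R_k(f_1)\le2B_Q^2\eta^2\big(R_k(P')+R_k(P)\big).$$
For $h\ge2$, each cube has probability at most $B/\lambda$. So (F1) and (6) give $\mathbb E_k\,t^{2\nu}\|f_h\|_c^2\lesssim\eta^2$.

Let $W_k$ be the sum of $\varrho+\eta(1+n\varrho^2)$ over the steps $h<H$ of both trajectories. Apply AM–GM in (8), choosing the weight at $h=1$ so that $R_k(P')$ has coefficient $\eta$. That term cancels the penalty, and we may take

$$\xi_k'\lesssim\eta R_k(P)+\mathbb E_kW_k.$$

Lemma A.1 sums the first term. For the second, (C1) shows that the level plays at most $\bar n=2pK+C\iota$ rounds, except with probability $\delta/(2K^2)$.

For each $(h,c)$, the elliptical potential bound gives $\sum\varrho^2\le C\iota$ over the level's samples in $c$. This follows from Lemma B.1, since $M_{k+1,hc}\preceq CM_{khc}$. By Lemma A.1, the number of pairs $(h,c)$ appearing in the $W_k$ is $\lesssim N$. Also, each sample lies in $O(\iota)$ cubes. Cauchy–Schwarz and (6) now give

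$$\sum_{k:\ell_k=\ell}W_k\lesssim\sqrt{N\bar n}+\eta\bar n\lesssim\eta pK.$$

The variables $\mathbf 1\{\ell_k=\ell,\ |I_k|\le\bar n\}W_k$ are deterministically $\lesssim\eta pK$. Applying (C1) to them yields $p\sum_k\mathbb E_kW_k\lesssim\eta pK$. ∎

### A.2 Main Proof

*Proof of Theorem 4.1.* We work on the event that Lemmas A.2–A.5 and Corollary B.4 hold at every level. There are at most $K$ levels and $K\ge25$. A union bound, which also covers the use of (C1) in Step 3, leaves failure probability at most $\delta$.

**Step 1. What the proposal certifies.** Fix a round and a level. Identify each policy $\pi$ whose first action lies in $\mathcal A_K$ with the plan $(P,\pi)$. Let $S^\star=\sup_\pi S(\pi)$, and let $\widehat\Delta(v)=S^\star-S(v)$ for any plan $v$. Put

$$\xi_k=\eta+\xi_k'+L(w_1+w_2)(\pi_k,\pi_k').$$

By Lemma A.5 and Corollary B.4, $\sum_k\xi_k\lesssim K\eta$. By (4) and Lemma A.5,
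$$\sup F\le2S^\star-\widehat\Delta(\pi_k)-\widehat\Delta(\pi_k')+\xi_k.$$
We also have $\sup F\ge2S^\star$, and $\widehat\Delta\ge0$ on policies. It follows that, for all plans $v,v'$,

$$\widehat\Delta(\pi_k)+\widehat\Delta(\pi_k')\le\xi_k,\qquad L(w_1+w_2)(v,v')\le\xi_k+\widehat\Delta(v)+\widehat\Delta(v').\tag{9}$$

**Step 2. Induction over levels.** For the same policies, define the true value, the gap and the estimated value:

$$\mathcal J(\pi)=\langle\theta,\Phi(\pi)\rangle,\qquad\Delta(\pi)=\sup\mathcal J-\mathcal J(\pi),\qquad\mathcal J^\ell(\pi)=\langle\theta^\ell,\Phi(\pi)\rangle+q^\ell(a(\pi)).$$

Set $\epsilon_k^{-1}=H$ and, using the quantities $\xi_k$ and $R_k$ of level $\ell$,

$$\epsilon_k^\ell=\frac8L\epsilon_k^{\ell-1}+\xi_k+\eta_\ell\big(1+\beta^2+B^2+R_k(\theta)\big).$$

We claim that there is a number $m_k^\ell$ such that

$$|\mathcal J^\ell(\pi)-\mathcal J(\pi)-m_k^\ell|\le\tfrac12\Delta(\pi)+\epsilon_k^\ell\qquad\text{for all }\pi.\tag{10}$$

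This is clear for $\ell=-1$. Assume it for $\ell-1$. On policies, the level-$\ell$ score differs from $\mathcal J^{\ell-1}$ by a constant, so

$$\tfrac12\Delta(\pi)-2\epsilon_k^{\ell-1}\le\widehat\Delta(\pi)\le\tfrac32\Delta(\pi)+2\epsilon_k^{\ell-1}.\tag{11}$$

Let $a=a(\pi)$ and $m_k^\ell=-\langle\theta,\Phi(v_\circ)\rangle$. By (5),

$$\mathcal J^\ell(\pi)-\mathcal J(\pi)-m_k^\ell=\langle\theta^\ell-\theta,\Phi(\pi)-\Phi(v_a)\rangle+\Big[\eta\langle X_kg_a,Y_k\rangle-\langle\theta,\Phi(v_a)-\Phi(v_\circ)\rangle\Big].$$

Since $\theta^\ell-\theta\in\mathcal E_k$, the first term is at most $w_1(\pi,v_a)$ in absolute value. Lemma A.3 bounds the second.

By construction, $\widehat\Delta(v_\circ)\le\widehat\Delta(v_a)\le\widehat\Delta(\pi)+\eta$. So (9) and (11) give

$$w_1(\pi,v_a)+w_2(v_a,v_\circ)\le\frac{2\xi_k+3\eta+4\widehat\Delta(\pi)}L\le\frac{2\xi_k+3\eta+6\Delta(\pi)+8\epsilon_k^{\ell-1}}L.$$

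As $L\ge16$, this proves (10).

Our choice of $L$ gives $8/L=\eta_\ell/(2\eta_{\ell-1})$, with $\eta_{-1}=2^{\nu+d_S/2}$. By Step 1 and Lemma A.1,

$$\sum_k\frac{\epsilon_k^\ell}{\eta_\ell}\le\frac12\sum_k\frac{\epsilon_k^{\ell-1}}{\eta_{\ell-1}}+C\iota^{O(1)}K.$$

Therefore $\sum_k\epsilon_k^\ell\lesssim K\eta_\ell$, uniformly in $\ell$.

**Step 3. Summing the regret.** By (9) and (11), the proposals of level $\ell$ satisfy

$$\sum_k\big[\Delta(\pi_k)+\Delta(\pi_k')\big]\le\sum_k\big(2\xi_k+8\epsilon_k^{\ell-1}\big)\lesssim K\eta_\ell.$$

Each proposal is played with conditional probability $p_\ell$, and gaps lie in $[0,H]$. By (C1), the rounds played by level $\ell$ have total gap $\lesssim p_\ell K\eta_\ell+1\lesssim n_\ell\eta_\ell$.

Restricting first actions to $\mathcal A_K$ costs at most $\|Q_1^\star\|\le BH$ in total. The sequence $n_\ell\eta_\ell$ grows geometrically, and $n_{\bar\ell}\asymp K$. Hence

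$$\mathfrak R(K)\lesssim K\eta_{\bar\ell}\asymp K(\varsigma^2/K)^\alpha.$$

In case (a), $\varsigma^2/K=\kappa^2/K$. In case (b), $\varsigma^2/K=(\kappa^2/K)^{\beta_p/(\beta_p+1)}$. ∎

## Appendix B

This appendix bounds the leverage of trajectory differences and of their means. For a positive, boundedly invertible $A$ and a positive trace-class $Z$, put
$$\gamma(A,Z)=\log\det(I+A^{-1/2}ZA^{-1/2}).$$
This quantity decreases in $A$, increases in $Z$, and satisfies

$$\gamma(A,Z+Z')=\gamma(A,Z)+\gamma(A+Z,Z'),\qquad\operatorname{tr}\big((A+Z)^{-1}Z\big)\le\gamma(A,Z)\le\operatorname{tr}(A^{-1}Z).$$

The first lemma is the projection argument of Vakili et al. (2021).

**Lemma B.1.** *Let $A_1$ be the squared norm of a separable Hilbert space, and let $A_{k+1}(f)=A_k(f)+\int l(f)^2\rho_k(dl)$. Here the $\rho_k$ are measures on linear functionals, with combined mass $M$. Suppose every $l$ satisfies $l(f)^2\le bA_1(f)$ everywhere, and $l(f)^2\le\epsilon^2A_1(f)$ on a fixed closed subspace of codimension at most $m$. Then*

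$$\sum_k\int\|l\|_{A_{k+1}^{-1}}^2\rho_k(dl)\le\gamma(A_1,A_{K+1}-A_1)\le m\log(1+bM)+\epsilon^2M.$$

*Proof.* The first inequality follows from the properties of $\gamma$. For the second, apply Fischer's determinant inequality to the subspace and its orthogonal complement. Bound the first block by its trace, and the second by its dimension and operator norm. ∎

The next lemma says that withholding side observations $T_k$ costs no more than the information they carry.

**Lemma B.2.** *Let $Z_k,T_k$ be positive trace-class operators, and let $a_k$ be vectors with $\|a_k\|_{A_1^{-1}}\le1$. Put $A_{k+1}=A_k+a_k^{\otimes2}+Z_k$ and $\tilde A_k=A_k+\sum_{i<k}T_i$. Then*

$$\sum_k\|a_k\|_{A_k^{-1}}^2\le2\sum_k\Big[\|a_k\|_{\tilde A_k^{-1}}^2+\operatorname{tr}(\tilde A_k^{-1}T_k)\Big].$$

*Proof.* Expand both sides of $\gamma(A_1,A_{K+1}-A_1)\le\gamma(A_1,\tilde A_{K+1}-A_1)$ by the chain rule. This gives

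$$\sum_k\big[\gamma(A_k,a_k^{\otimes2})+\gamma(A_k+a_k^{\otimes2},Z_k)\big]\le\sum_k\big[\gamma(\tilde A_k,a_k^{\otimes2})+\gamma(\tilde A_k+a_k^{\otimes2},Z_k)+\gamma(\tilde A_k,T_k)\big].$$

Each $Z_k$ term on the left is at least the corresponding term on the right, so both may be removed. Finish with $x\le2\log(1+x)$ on $[0,1]$. ∎

Now fix a level, and write
$$\bar\Phi_k=\mathbb E_k\bar\phi=\Phi(P,\pi_k)-\Phi(P,\pi_k'),\qquad\Sigma_k=\omega\sum_{i<k}\mathbb E_i\bar\phi^{\otimes2}.$$
Let $\mathcal K_0$ be the set of rounds in which the two proposed first actions agree.

**Lemma B.3.** *For every sequence of proposals:*

*(a)* $\ \omega\sum_k\mathbb E_k\|\bar\phi\|^2_{(\lambda I+\Sigma_k)^{-1}}\lesssim N$;

*(b)* $\ \omega\sum_{k\in\mathcal K_0}\|\bar\Phi_k\|^2_{(\lambda I+\Sigma_k)^{-1}}\lesssim N/\lambda$;

*(c)* $\ \omega\sum_k\|\bar\Phi_k\|^2_{(I+R_k+\Sigma_k)^{-1}}\lesssim N$.

*Proof.* **Part (a).** Apply Lemma B.1 with $A_1=\lambda I$ and the subspace on which $\Pi_cf=0$ for all cubes of side $t$. By (F2) and (6), we can take $m\le Ct^{-d}$, $\epsilon\le CH\eta$ and $M=\omega K$. Each increment is at most $I$, so replacing $A_{k+1}$ by $A_k$ costs a factor of two.

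**Side observations.** Let $\mu_k$ be the sum of the occupancy measures of both proposed policies over steps $2,\dots,H$. For one trajectory, put
$$m_h(f)=\mathbb E_k\Big[\sum_{j>h}f(z_j)\ \Big|\ z_h\Big],$$
and define $m_h'$ in the same way for the other. Define the forms

$$T_k(f)=\sum_{h<H}\mathbb E_k\big[m_h(f)^2+m_h'(f)^2\big],\qquad\Gamma_k(f)=\operatorname{Var}_k\langle f,\bar\phi\rangle,$$
$$D_k(f)=\lambda\|f\|^2+\omega\sum_{i<k}\mu_i(f^2).$$

The martingale increments of $\sum_hf(z_h)$ are $f(z_h)+m_h(f)-m_{h-1}(f)$, for $2\le h\le H$. The two trajectories are independent, so their variances add. Solving for $f(z_h)$ and squaring gives

$$\mu_k(f^2)\le3\Gamma_k(f)+6T_k(f).\tag{12}$$

Let $l_k=\phi(z_1)-\phi(z_1')$, which is determined by the proposal. Then

$$(\bar\Phi_k-l_k)^{\otimes2}\preceq2T_k,\qquad\mathbb E_k\bar\phi^{\otimes2}=\bar\Phi_k^{\otimes2}+\Gamma_k.\tag{13}$$

We claim that $\vartheta_k=\omega\operatorname{tr}(D_k^{-1}T_k)$ satisfies

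$$\sum_k\vartheta_k\lesssim N/\lambda.\tag{14}$$

For each cube $c$ of side $t$, define on $H^s(c)$ the form
$$D_{k,c}(f)=\lambda\|f\|_c^2+\omega\sum_{i<k}\mu_i(f^2\mathbf 1_c).$$
For $z\in c$, put $\chi_k(z)=\sup_ff(z)^2/D_{k+1,c}(f)$. Apply Lemma B.1 in each cube with the subspace $\Pi_cf=0$, for which $m\le C$ and $\epsilon\le C\eta$. Summing over the cubes gives

$$\omega\sum_k\mu_k(\chi_k)\lesssim t^{-d}+\eta^2\omega K\lesssim N.$$

Given $z_h$, the functional $m_h$ is integration against a measure $\mu$. All transition densities are at most $B$, so $\mu(c)\le HB/\lambda$ for each cube. By Cauchy–Schwarz,

$$m_h(f)^2\le\mu(\chi_k)\sum_c\mu(c)D_{k+1,c}(f)\lesssim\frac{\mu(\chi_k)}\lambda D_k(f).$$

The last step uses (F1) and $D_{k+1}\preceq2D_k$. Thus $\|m_h\|^2_{D_k^{-1}}\lesssim\mu(\chi_k)/\lambda$. Since $\mathbb E_k\mu\le\mu_k$, summing over steps and trajectories gives $\operatorname{tr}(D_k^{-1}T_k)\lesssim\mu_k(\chi_k)/\lambda$. This proves (14).

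**Part (b).** Apply Lemma B.2 with
$$A_1=\lambda I,\qquad a_k=\sqrt\omega\,\bar\Phi_k\mathbf 1\{k\in\mathcal K_0\},\qquad Z_k=\omega\Gamma_k,$$
and side observations $\omega T_k$. By (13), $A_k\preceq\lambda I+\Sigma_k$. By (12), $\tilde A_k\succeq D_k/6$. On $\mathcal K_0$ we have $l_k=0$, so $a_k^{\otimes2}\preceq2\omega T_k$. The sum in (b) is therefore at most $36\sum_k\vartheta_k\lesssim N/\lambda$.

**Part (c).** Fix a used state cube $U$ of side $u$, and let $\mathcal K_U=\{k:U_k=U\}$. Apply Lemma B.2 with

$$A_1=I+R_U,\qquad a_k=\sqrt\omega\,\bar\Phi_k\mathbf 1\{k\in\mathcal K_U\},\qquad Z_k=\frac\omega\lambda\Gamma_k,$$

and side observations $\omega(\lambda^{-1}+\mathbf 1\{k\in\mathcal K_U\})T_k$. Then $A_k\preceq I+R_U+\Sigma_k$. By (12) and (13),

$$\tilde A_k\succeq\frac{D_k}{6\lambda},\qquad\tilde A_k\succeq\frac14A_k^U,\qquad\text{where }A_k^U=I+R_U+\omega\sum_{i\in\mathcal K_U,\,i<k}l_i^{\otimes2}.$$

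Split $\bar\Phi_k=l_k+(\bar\Phi_k-l_k)$. Use the second lower bound for $l_k$, and the first for all other terms. This gives

$$\omega\sum_{k\in\mathcal K_U}\|\bar\Phi_k\|^2_{(I+R_U+\Sigma_k)^{-1}}\le C\Big[\omega\sum_{k\in\mathcal K_U}\|l_k\|^2_{(A_k^U)^{-1}}+\lambda\sum_{k\in\mathcal K_U}\vartheta_k+\sum_{k=1}^K\vartheta_k\Big].$$

If $\Pi_cf=0$ for all $c$ above $U$, then (F2) gives $\langle l_k,f\rangle^2\le C\eta^2R_U(f)$ for $k\in\mathcal K_U$. By Lemma B.1 and $A^U_{k+1}\preceq2A^U_k$, the first term in the bracket is $\lesssim u^{-d_A}+\eta^2\omega|\mathcal K_U|$.

Now sum over $U$. The first terms total $\lesssim N$, by Lemma A.1 and (6). The second terms total $\lesssim N$, by (14). So do the third terms, because only $C\lambda$ cubes are used. ∎

**Corollary B.4.** *W.h.p., $\sum_k(w_1+w_2)\big((P,\pi_k),(P,\pi_k')\big)\lesssim K\eta$.*

*Proof.* By (F4), there is an orthogonal projection $\Pi$ of rank at most $K^C$ with $\|\phi(z)-\Pi\phi(z)\|\le1/K$ for all $z$. Apply (C2) to $\mathbf 1\{\ell_i=\ell\}\varsigma^{-2}(\Pi\bar\phi_i)^{\otimes2}$, and then remove the projection using $(x+y)^2\le2x^2+2y^2$. W.h.p., for all $k$,

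$$\Sigma_k\preceq8X_k^*X_k+C\iota I.$$

Hence Lemma B.3 also holds with $\Lambda_k$ in (a) and (b), and with $G_k$ in (c).

For $e\in\mathcal E_k$, write $e=\Lambda_k^{-1}X_k^*X_ke+\lambda\Lambda_k^{-1}e$. The definition of $\mathcal E_k$ gives

$$\langle e,\bar\Phi_k\rangle\le2\beta\big(\mathbb E_k\|\bar\phi\|_{\Lambda_k^{-1}}+\eta\big)+2B\sqrt\lambda\,\|\bar\Phi_k\|_{\Lambda_k^{-1}}.$$

The width $w_1$ vanishes outside $\mathcal K_0$. By (a), (b) and Cauchy–Schwarz, $\sum_kw_1\lesssim\sqrt{KN/\omega}+K\eta$.

Dropping the constraint on $g$ gives $w_2\le\|\bar\Phi_k\|^2_{G_k^{-1}}/(2\eta)$. By (c), $\sum_kw_2\lesssim N/(\omega\eta)$. Both bounds are $\lesssim K\eta$ by (6). ∎

## Appendix C

*Proof of Theorem 4.2.* We use hidden bumps in the manner of Scarlett et al. (2017), in the two regimes identified by Hu and Simchi-Levi (2026).

**The instances.** Integrating any admissible density shows that the constant function $1$ has norm at most $B$. Uniform transitions are therefore admissible. We use them, and start every round at the center of $\mathcal S$.

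Divide each axis into $m$ equal parts, where $m\ge5$ is odd. Let $\mathcal U$ consist either of the central state cube (case 1) or of all other state cubes (case 2). For each $U\in\mathcal U$, independently draw one of the $n=m^{d_A}$ action cubes uniformly, and call it $j_U$.

Fix a smooth $\psi$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to one on $[\frac14,\frac34]^d$. Let $\psi_c$ be its rescaling to a cube $c$, and set

$$\theta=\epsilon\sum_{U\in\mathcal U}\psi_{U\times j_U},\qquad\epsilon=c_0m^{-\nu}|\mathcal U|^{-1/2}.$$

The supports are disjoint, so $\|\theta\|_{H^r}^2\le C_r\epsilon^2|\mathcal U|m^{2r-d}$ for integers $r\ge0$. Interpolation gives the same bound at $r=s$. Thus $\theta\in\Theta$ for a small constant $c_0$.

**Information.** Fix $U$ and all other bumps. Let $\mathbb P_j$ be the law of the interaction when $j_U=j$, and let $\mathbb P_0$ be the law with the bump over $U$ removed.

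We have $\mathrm{KL}(\mathrm{Ber}(\sigma(u)),\mathrm{Ber}(\sigma(u')))\le(u-u')^2/8$. A round with $v\le2H$ visits to $U\times j$ therefore contributes at most $H\epsilon^2v/4$ to $\mathrm{KL}(\mathbb P_0,\mathbb P_j)$. A trajectory visits $U$ at most $H/|\mathcal U|$ times in expectation, so

$$\frac1n\sum_j\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le\frac{H^2K\epsilon^2}{2n|\mathcal U|}.$$

Take the smallest odd $m\ge5$ for which this is at most $1/8$. Then

$$\epsilon\ge C^{-1}(H^2K)^{-\frac\nu{2\nu+d_A}}\ \ \text{(case 1)},\qquad\epsilon\ge C^{-1}(H^2K)^{-\frac{2\nu+d_S}{4\nu+4d_S+2d_A}}\ \ \text{(case 2)}.$$

**Regret.** Call the concentric cube of half the side the *core* of $U$. Consider either policy in any round. In case 1, let $F_j$ indicate that its first action lies in cube $j$. In case 2, let $F_j$ be the fraction of the core on which its step-2 action lies in cube $j$. Since $\sum_jF_j\le1$, Pinsker's and Jensen's inequalities give

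$$\frac1n\sum_j\mathbb E_jF_j\le\frac15+\frac14<\frac12.$$

Transitions do not depend on actions, so the regret is a sum of nonnegative one-step reward gaps. On the core of $U$, an action outside $j_U$ has gap $\epsilon$. In case 1 the initial state lies in the core. In case 2 the second state lies in some core with probability at least $2^{-d_S-1}$.

In both cases, the expected regret averaged over the bumps is at least $K\epsilon/C$. Choosing the better case gives an instance with

$$\mathbb E\,\mathfrak R(K)\ge C^{-1}K(H^2K)^{-\alpha}\ge\frac{K^{1-\alpha}}{CH}.\qquad∎$$
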